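\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\T}{^\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bO}{\bm{\Omega}}
\newcommand{\bn}{\bm{\nu}}
\newcommand{\tp}{\tilde p}
\newcommand{\hh}{\tilde h}

\title{Layered Control of Symmetric Planar Bipeds:\\
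Embedding Step-to-Step Models Exactly via Hybrid Zero Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walking controllers planned on a reduced-order model (ROM) are usually certified by bounding the gap between the ROM and the hybrid zero dynamics of the robot. We show that this gap can be made zero, however heavy the legs are. We consider planar, left-right symmetric, point-foot bipeds with unbounded torques and a nondegenerate standing pose. The ROM may be any locally Lipschitz two-dimensional step-to-step map whose steps go forward and lie in an explicit set of reachable postures. We construct a hybrid invariant manifold, re-planned once per step, whose Poincar\'e map is the ROM. Under sufficiently fast output feedback, an exponentially stable fixed point of the ROM then gives an exponentially stable full-order gait that respects friction and ground contact and is input-to-state stable under small external forces. For initial states near the manifold, the gait inherits any prescribed compact part of the ROM's admissible region of attraction. Almost every standing pose of every standard five-link biped is nondegenerate, so with short enough steps each such robot realizes the hybrid linear inverted pendulum exactly, at any given speed.
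\end{abstract}

\section{Introduction}

Many walking controllers have two layers. The upper layer chooses footsteps for a reduced-order model (ROM), such as the linear inverted pendulum (LIP) \cite{kajita01}, its hybrid version (HLIP) \cite{xiong}, or its angular momentum version \cite{gong}. The lower layer moves the joints of the full-order model (FOM) accordingly. The legs of the pendulum weigh nothing, whereas those of a robot may carry most of its mass, so the two layers disagree at every step. This paper shows that, for symmetric planar bipeds walking forward, the lower layer can be designed to remove the disagreement.

Existing analyses mostly accept the disagreement and bound its effect. It is treated as a bounded step-to-step disturbance in \cite{xiong} and through a simulation function in \cite{kurtz}. Gong and Grizzle \cite{gong} write the zero dynamics of a planar biped as a perturbation of the LIP, from which stability follows when the perturbation is small. Werner et al.\ \cite{halo} learn a latent Poincar\'e map and transfer its stability to an invariant manifold whose existence and attractivity are assumed. Exact embeddings of spring-mass templates are known for a trunk carried by a massless leg \cite{poulakakis,sever}.

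The method of hybrid zero dynamics (HZD) \cite{westervelt03,book} reduces the FOM without approximation, but its gaits are normally found by numerical optimization. Esteban, Cohen, Ghansah and Ames \cite{esteban} connect this method with ROMs. Their main result \cite[Thm.~2]{esteban} assumes a hybrid invariant manifold, a rapidly exponentially stabilizing control Lyapunov function (RES-CLF), and an exponentially stable fixed point of the ROM that is also a fixed point of the HZD. It concludes that the full-order orbit is locally exponentially input-to-state stable (E-ISS) with respect to the discrepancy $\bd$ between the two step-to-step maps, provided $\bd$ is small. Since the robot itself generates $\bd$, that conclusion is compatible with an unstable orbit (Remark~\ref{rem:compare}). Quantifying $\bd$ and accounting for re-planning are left open there.

In this paper, we prove the hypotheses of that theorem for symmetric planar bipeds and strengthen its conclusion. Starting from a nondegenerate standing pose, we build a family of hybrid invariant manifolds, indexed by foot placement, between which the robot can switch freely at mid-stance (Sec.~\ref{sec:hzd}). One update per step then makes the Poincar\'e map of the HZD \emph{equal} to any given ROM with forward, reachable steps. Our main result (Theorem~\ref{thm:main}, Sec.~\ref{sec:rom}) thus has $\bd\equiv\mathbf 0$. It gives exponential stability at any rate slower than that of the ROM, on any compact part of the ROM's admissible region of attraction, together with valid contact forces and E-ISS under external forces. The stability estimate behind it also holds for general FOMs with transversal impacts, where it needs no shared fixed point (Proposition~\ref{prop:transfer}). Finally, we verify nondegeneracy at almost every standing pose of every standard five-link biped (Sec.~\ref{sec:biped}).

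The obstacle to an exact embedding is that angular momentum constraints are nonholonomic \cite{wieber}: if the center of mass (COM) imitates a pendulum, the torso in general drifts from step to step. We cancel the drift by letting the robot retrace, after each impact and with its legs exchanged, the path that led to the impact. The error caused by lifting and landing the foot is then removed by a small change of height near mid-stance, and left-right symmetry shows that this correction works for every mass distribution. That a retraced motion has no net effect is the principle of Purcell's scallop theorem \cite{purcell}. We also borrow the coordinates of \cite{gong}, momentum-resolved inverse kinematics \cite{kajita03}, and event-based updates of virtual constraints \cite{switching,morris,veer17}. Symmetry is used in a different way, to find periodic gaits, in \cite{razavi}. Compared to \cite{esteban}, the exact embedding covers a narrower class of robots, namely planar ones. It also assumes unbounded torques, and the foot clearance it provides may be small.

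\section{Preliminaries}

\textbf{Notation:} One-forms are identified with row vectors, $\one=(1,\dots,1)\T$, and $\|\cdot\|_\infty$ is the essential supremum over time. Smooth means $C^\infty$. A prime denotes the derivative of a function of one variable, and $\bQ^k$ is the $k$th iterate of a map $\bQ$.

\subsection{Full-Order Models and Hybrid Dynamics}

A \emph{symmetric planar biped} is a planar tree of $n\ge5$ rigid links with positive masses and rotational inertias. Its $n-1$ revolute joints are actuated, it has two point feet on level ground, and it is unchanged when its left and right limbs are exchanged. We use the absolute link angles $\bq$, measured clockwise. The exchange acts on $\bq$ by a permutation matrix $\sigma$ with $\sigma^2=\mathbf I$.

Let $(p,h)$ be the horizontal and vertical position of the COM relative to the stance foot. Its position relative to the swing foot is $(\tp,\hh)=(p,h)\circ\sigma$, so the swing foot has height $s=h-\hh$. Configurations range over an open $\sigma$-invariant set $\mc Q\subset\R^n$ on which $h>0$; this set may encode joint limits. In single support,
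\begin{equation}\label{eq:fom}
\bD(\bq)\ddot\bq+\mathbf H(\bq,\dot\bq)=\bB\mathbf u+\bn(t),\qquad \mathbf u\in\R^{n-1},
\end{equation}
where $\bB\T\bq$ lists the joint angles, $\ker\bB\T=\R\one$, and $\bn$ is a bounded measurable external force.

Let $m$ be the total mass, and let $\bJ,\tilde\bJ$ be the Jacobians of $(p,h)$ and $(\tp,\hh)$. Then $\bD=\bD_c+m\bJ\T\bJ$, where the positive definite matrix $\bD_c$ gives the kinetic energy relative to the COM. The angular momentum about the COM is the one-form $\beta=\one\T\bD_c$, and symmetry gives $\sigma^*\beta=\beta$. Since $\one$ generates rigid rotations,
\begin{equation}\label{eq:rot}
dp(\one)=h,\qquad dh(\one)=-p,\qquad d\hh(\one)=-\tp .
\end{equation}
For $\bn=\mathbf 0$, the angular momentum about the stance foot obeys
\begin{equation}\label{eq:L}
L=\one\T\bD\dot\bq=\beta(\dot\bq)+m(h\dot p-p\dot h),\qquad \dot L=mgp .
\end{equation}

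Impacts occur on $\mc S=\{s=0,\ \dot s<0\}$ and follow the rigid plastic model \cite{book}. With the positive definite matrix $\mathbf G=\mathbf I/m+\tilde\bJ\bD_c^{-1}\tilde\bJ\T$, the impulse that stops the swing foot and the resulting reset are
\begin{equation}\label{eq:impact}
\begin{aligned}
\bm\Lambda&=\mathbf G^{-1}(\tilde\bJ-\bJ)\dot\bq,\\
\bm\Delta(\bq,\dot\bq)&=\big(\sigma\bq,\ \sigma(\dot\bq-\bD_c^{-1}\tilde\bJ\T\bm\Lambda)\big).
\end{aligned}
\end{equation}
A unit upward impulse gives the trailing foot the vertical velocity
\[
\chi(\bq)=1/m+dh\,\bD_c^{-1}d\hh\T .
\]
Fix a friction coefficient $\mu>0$. A motion is \emph{physically valid} if $s>0$ between impacts and all ground forces and impulses $(F_x,F_z)$ satisfy $|F_x|<\mu F_z$.

\subsection{Standing Poses and Reachable Postures}

A configuration is \emph{regular} if $dp,d\tp,dh,d\hh,\beta$ are linearly independent there. On the regular set, let $E_p,E_{\tp},E_h,E_{\hh},E_\beta$ be the columns of the Moore--Penrose inverse of the matrix with these five rows. These smooth vector fields are dual to the five forms. Because $\sigma$ is orthogonal, it exchanges $E_p$ with $E_{\tp}$ and $E_h$ with $E_{\hh}$.

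\begin{definition}
A \emph{standing pose} is a configuration $\bq^\circ$ with $\sigma\bq^\circ=\bq^\circ$ and $p(\bq^\circ)=0$. It is \emph{nondegenerate} if it is regular and $\chi(\bq^\circ)>0$.
\end{definition}

Fix a nondegenerate standing pose and put
\[
h_0=h(\bq^\circ),\qquad \lambda=\sqrt{g/h_0},\qquad v=L/(mh_0).
\]
As in \cite{gong}, the pair $(p,v)$ serves as the unactuated state.

\begin{definition}\label{def:W}
The set $\mc W$ of \emph{reachable postures} consists of those $w=(a,b)\in(0,\mu h_0)^2$ for which the solution of
\begin{equation}\label{eq:reach}
\bc'=bE_p(\bc)-aE_{\tp}(\bc),\qquad \bc(0)=\bq^\circ,
\end{equation}
exists in the regular set on $[0,1]$ and satisfies $\chi(\bc(1))>0$.
\end{definition}

Equation \eqref{eq:reach} spreads the feet at constant COM height and with $\beta=0$, until one foot is $b$ behind the COM and the other is $a$ ahead of it. By continuous dependence on $w$, the set $\mc W$ is open and contains $(0,\bar w)^2$ for some $\bar w>0$.

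\subsection{Lyapunov Stability}\label{sec:stab}

Our stability argument applies to any closed-loop hybrid system of the following kind. The state is $(\by,\bz)$, where $\bz$ may include controller memory, and $\mc M=\{\by=\mathbf 0\}$. A \emph{stride} is a fixed finite sequence of flows and resets, with at least one flow, that leads from a section $\Sigma$ back to $\Sigma$. The section has locally bi-Lipschitz coordinates $(\by,\br)$. The vector fields are locally Lipschitz and affine in $\bn$, and only their $\by$-components depend on the controller. Each flow ends on a guard $\mc S_j=\{s_j=0,\ \dot s_j<0\}$, on which a locally Lipschitz reset is defined. Here $s_j$ is locally Lipschitz, and its derivative $\dot s_j$ along solutions is a continuous function of the state alone.

\begin{definition}[\cite{ames14}]
A \emph{family of RES-CLF controllers} consists of locally Lipschitz feedbacks and $C^1$ functions $V_\varepsilon$, $\varepsilon\in(0,1)$, such that for $\bn=\mathbf 0$
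\[
c_1\|\by\|^2\le V_\varepsilon\le c_2\varepsilon^{-2}\|\by\|^2,\qquad
\dot V_\varepsilon\le-(c_3/\varepsilon)V_\varepsilon,
\]
with $c_1,c_2,c_3>0$ independent of $\varepsilon$.
\end{definition}

Along an undisturbed flow, such controllers give
\begin{equation}\label{eq:decay}
\|\by(t)\|\le\sqrt{c_2/c_1}\;\varepsilon^{-1}e^{-c_3t/(2\varepsilon)}\|\by(0)\| .
\end{equation}
If the resets also preserve $\by=\mathbf 0$, then $\mc M$ is \emph{hybrid invariant}. The undisturbed stride from $(\mathbf 0,\br)$ is then independent of $\varepsilon$ and ends at a point $(\mathbf 0,\bO(\br))$, which defines the Poincar\'e map $\bO$ of the HZD. This stride is \emph{transversal} if each of its flows has positive finite duration and meets $\{s_j=0,\ \dot s_j\le0\}$ only at its last instant, where $\dot s_j<0$.

A fixed point $\br^*$ of a map $\bQ$ is \emph{exponentially stable with rate} $\alpha\in(0,1)$ if $\|\bQ^k(\br)-\br^*\|\le C\alpha^k\|\br-\br^*\|$ for some $C$, all $k$, and all $\br$ near $\br^*$. As usual \cite{book,veer19}, exponential stability and E-ISS of a periodic orbit are expressed through the successive states $(\by_k,\br_k)$ on $\Sigma$.

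\section{From Reduced-Order Models to\\ Hybrid Zero Dynamics}

\subsection{Hybrid Zero Dynamics}\label{sec:hzd}

By \eqref{eq:L}, every undisturbed motion satisfies $\dot v=\lambda^2p$. The other LIP equation, $\dot p=v$, says that $\dot\bq$ is annihilated by
\begin{equation}\label{eq:omega}
\omega=\one\T\bD-mh_0\,dp=\beta+m\big((h-h_0)\,dp-p\,dh\big).
\end{equation}
We therefore call a smooth curve $\gamma$ in $\mc Q$ a \emph{pendulum curve} if it is parameterized by the value of $p$ and $\omega(\gamma')=0$. It defines the outputs
\[
\by_1=\bB\T\big(\bq-\gamma(p(\bq))\big),\qquad \by=(\by_1,\dot\by_1).
\]
The first lemma shows that these outputs can always be regulated.

\begin{lemma}\label{lem:flow}
Let $\gamma$ be a pendulum curve and let $\mc M_\gamma=\{(\gamma(p),v\gamma'(p))\}$. Near $\mc M_\gamma$, the functions $(\by,p,v)$ are coordinates in which $\mc M_\gamma=\{\by=\mathbf 0\}$, and a family of RES-CLF controllers exists. The zero dynamics are $\dot p=v$, $\dot v=\lambda^2p$.
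\end{lemma}

\begin{proof}
At a point of the curve, $d\by_1(X)=\mathbf 0$ means that $X-dp(X)\gamma'=c\one$ for some $c\in\R$. Applying $dp$ gives $0=ch$, so $c=0$ and $\ker d\by_1=\R\gamma'$. Since $dp(\gamma')=1$ and $\one\T\bD\gamma'=mh_0$, both $(d\by_1,dp)$ and $(d\by_1,\one\T\bD)$ are invertible. Thus $(\bq,\dot\bq)\mapsto(\by,p,v)$ is a local diffeomorphism along $\mc M_\gamma$. It sends $(\gamma(p),v\gamma'(p))$ to $(\mathbf 0,p,v)$, so it is a diffeomorphism on a neighborhood of $\mc M_\gamma$, and $\dot p=v$ on $\mc M_\gamma$.

The range of $\bD^{-1}\bB$ is $\ker\one\T\bD$, which does not contain $\gamma'$. Hence the decoupling matrix $d\by_1\bD^{-1}\bB$ is invertible, and feedback can impose $\ddot\by_1=-2\dot\by_1/\varepsilon-\by_1/\varepsilon^2$. A quadratic Lyapunov function for the case $\varepsilon=1$, evaluated at $(\by_1/\varepsilon,\dot\by_1)$, serves as $V_\varepsilon$.
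\end{proof}

Next we find a landing direction for which the impact preserves both $\omega=0$ and $v$.

\begin{lemma}\label{lem:impact}
Let $\bq^-$ be regular, with $p=b$, $\tp=-a$ and $h=\hh=h_0$. For $\delta>0$, define vectors at $\bq^-$ and $\sigma\bq^-$ by
\begin{align*}
X^-&=E_p+(1+\delta G_{12})E_{\tp}+\delta G_{22}E_{\hh},\\
X^+&=\sigma\big(X^--\delta\bD_c^{-1}d\hh\T\big),
\end{align*}
with the right sides evaluated at $\bq^-$. For every $v>0$ we have $\bm\Delta(\bq^-,vX^-)=(\sigma\bq^-,vX^+)$, with impulse $(0,v\delta)$. Moreover $dp(X^\pm)=1$, $\omega(X^\pm)=0$, and
\begin{align*}
dh(X^-)&=0,& ds(X^-)&=-\delta G_{22},\\
dh(X^+)&=\delta/m,& ds(X^+)&=\delta\chi(\bq^-).
\end{align*}
\end{lemma}

\begin{proof}
The values of the forms on $X^-$ follow from duality and \eqref{eq:omega}. Also $(\tilde\bJ-\bJ)X^-=\delta(G_{12},G_{22})\T$, so \eqref{eq:impact} gives the impulse and the reset. Since $\sigma$ exchanges $(p,h)$ with $(\tp,\hh)$ and preserves $\beta$,
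\begin{align*}
dp(X^+)&=1+\delta G_{12}-\delta\,d\tp\,\bD_c^{-1}d\hh\T=1,\\
dh(X^+)&=\delta G_{22}-\delta\,d\hh\,\bD_c^{-1}d\hh\T=\delta/m,\\
d\hh(X^+)&=-\delta\,dh\,\bD_c^{-1}d\hh\T,\\
\beta(X^+)&=-\delta\,d\hh(\one)=-\delta a,
\end{align*}
where the last line uses \eqref{eq:rot}. Hence $ds(X^+)=\delta\chi(\bq^-)$. At $\sigma\bq^-$ we have $p=-a$ and $h=h_0$, so $\omega(X^+)=-\delta a+ma\,\delta/m=0$.
\end{proof}

It remains to join $X^+$ to $X^-$ by a pendulum curve that keeps the swing foot in the air. This is the central step of the paper.

\begin{lemma}\label{lem:curves}
Let $\mc W_0\subset\mc W$ be compact. There is $p_0>0$ such that, for all small $\delta>0$, there are pendulum curves $\gamma_w:[-a-p_0,b+p_0]\to\mc Q$, jointly smooth in $p$ and in $w=(a,b)$ near $\mc W_0$, with the following properties.
\begin{enumerate}
\item[(a)] On $[-p_0,p_0]$, the curve $\gamma_w$ does not depend on $w$.
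\item[(b)] The point $\bq^-=\gamma_w(b)$ is as in Lemma~\ref{lem:impact}, $\chi(\bq^-)>0$, $\gamma_w(-a)=\sigma\bq^-$, $\gamma_w'(b)=X^-$, and $\gamma_w'(-a)=X^+$.
\item[(c)] $s\circ\gamma_w$ is positive on $(-a,b)$ and negative outside $[-a,b]$.
\item[(d)] $\|h\circ\gamma_w-h_0\|_{C^2}=O(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ range over a compact neighborhood of $\mc W_0$ in $\mc W$, and let $a_0>0$ be the least value of $\min(a,b)$ on it. All estimates below are uniform in $w$. Fix a smooth nondecreasing function $\phi$ that equals $0$ near $(-\infty,1]$ and $1$ near $[2,\infty)$.

\emph{Step 1: a retraced curve with zero clearance.} For $\tau\in(0,1/2)$ put
\begin{align*}
\hat a(t)&=t\big(a_0+(a-a_0)\phi(t/\tau)\big),\\
\hat b(t)&=t\big(a_0+(b-a_0)\phi(t/\tau)\big).
\end{align*}
The derivatives $\hat a',\hat b'$ are at least $a_0$, are bounded independently of $\tau$, and equal $a,b$ for $t\ge2\tau$. Solve $\bc'=\hat b'E_p-\hat a'E_{\tp}$ with $\bc(0)=\bq^\circ$. The coefficients differ from those of \eqref{eq:reach} by $O(\tau)$ in $L^1$. By Gronwall's inequality we can fix $\tau$ so small that $\bc$ exists in the regular set on $[0,1+\tau]$ and $\chi(\bc(1))>0$. Along $\bc$ we have $p=\hat b$, $\tp=-\hat a$, $h=\hh=h_0$ and $\beta(\bc')=0$. Set $\bq^-=\bc(1)$ and
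\[
\gamma^0(\hat b(t))=\bc(t),\qquad \gamma^0(-\hat a(t))=\sigma\bc(t).
\]
The field $Y=E_p-E_{\tp}$ satisfies $\sigma_*Y=-Y$. Therefore, on $[-a_0\tau,a_0\tau]$, both halves of $\gamma^0$ belong to the integral curve of $Y$ through $\bq^\circ$. So $\gamma^0$ is smooth, and it is independent of $w$ on that interval. Because $\sigma^*\beta=\beta$, it is a pendulum curve. It has $h=\hh=h_0$, $\gamma^0(b)=\bq^-$ and $\gamma^0(-a)=\sigma\bq^-$.

\emph{Step 2: the effect of height near mid-stance.} Complete $(p,\tp,h,\hh)$ to a chart near $\bq^\circ$ by linear functions $\xi\in\R^{n-5}$ and $\theta\in\R$. Choose them so that, at $\bq^\circ$, $d\theta=\beta$ and $d\xi$ annihilates the five fields $E$. At $\bq^\circ$ we have $\omega=\beta$, so nearby we may define
\[
Z=\partial_\theta/\omega(\partial_\theta),\qquad
U=\partial_h+\partial_{\hh}-\omega(\partial_h+\partial_{\hh})Z .
\]
At $\bq^\circ$, the map $\sigma$ fixes $U=E_h+E_{\hh}$, reverses $Y$, and preserves $d\beta$. Hence $d\beta(Y,U)=0$ there. As $d\omega=d\beta+2m\,dh\wedge dp$,
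\begin{equation}\label{eq:key}
d\omega(Y,U)=-2m\quad\text{at }\bq^\circ,
\end{equation}
whatever the distribution of mass. Fix $p_0\le a_0\tau/2$ so small that, on $[-2p_0,2p_0]$, the curve $\gamma^0$ stays in the chart, $\omega(\partial_\theta)>0$, and $d\omega(Y,U)<0$.

Write $\zeta=(\tp,h,\hh,\xi)$, and let $\zeta^0,\theta^0$ be the components of $\gamma^0$. In the chart, once $\zeta$ is prescribed as a function of $p$, the condition $\omega(\gamma')=0$ is a smooth scalar differential equation for $\theta$. Define the \emph{central arc} $(\zeta^c,\theta^c)$ on $[-2p_0,2p_0]$ by solving it with $\zeta^c=\zeta^0-(0,0,\delta,0)$ and $\theta^c(0)=\theta^0(0)$. This arc has $s\equiv\delta$, is independent of $w$, and is $O(\delta)$-close to $\gamma^0$ in $C^2$.

\emph{Step 3: landing and lift-off.} Let $(\bar p,X)$ be either $(b,X^-)$ or $(-a,X^+)$. By Lemma~\ref{lem:impact}, the numbers $h_X=dh(X)$ and $\hh_X=d\hh(X)$ are $O(\delta)$, and $\beta(X)=m\bar p\,h_X$. The range of the matrix
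\[
\Pi=\mathbf I-E_p\,dp-E_h\,dh-E_{\hh}\,d\hh-E_\beta\,\beta
\]
is annihilated by $dp,dh,d\hh$ and $\beta$. Define the \emph{outer arcs}, on $[p_0,b+p_0]$ and $[-a-p_0,-p_0]$ respectively, by $\gamma(\bar p)=\gamma^0(\bar p)$ and
\begin{equation}\label{eq:outer}
\begin{aligned}
\gamma'={}&E_p+h_XE_h+\hh_XE_{\hh}+m\bar p\,h_XE_\beta\\
&+\Pi\Big[X+\phi\big(|p-\bar p|/\delta\big)\big((\gamma^0)'(p)-X\big)\Big],
\end{aligned}
\end{equation}
where $\Pi$ and the fields are evaluated at $\gamma(p)$. The curve $\gamma^0$ solves $\gamma'=E_p+\Pi\,(\gamma^0)'(p)$. Near $\gamma^0$, the two right sides differ by $O(1)$ where $|p-\bar p|\le2\delta$, and by $O(\delta)$ in $C^1$ elsewhere. By Gronwall's inequality, the outer arcs exist for small $\delta$ and are $O(\delta)$-close to $\gamma^0$. On $p_0\le|p|\le2p_0$ this closeness holds in $C^2$, by \eqref{eq:outer} and $2p_0<a_0/2$.

Evaluating \eqref{eq:outer} at $\bar p$ gives $\gamma'(\bar p)=X$. Along an outer arc, $dp(\gamma')=1$, $\beta(\gamma')=m\bar p\,h_X$, and
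\begin{equation}\label{eq:linear}
h=h_0+h_X(p-\bar p),\qquad s=ds(X)\,(p-\bar p).
\end{equation}
Substitution in \eqref{eq:omega} gives $\omega(\gamma')=0$. Since $ds(X^-)<0<ds(X^+)$, the outer arcs satisfy (b), (c) and (d).

\emph{Step 4: splicing.} On $[p_0,2p_0]$, let $(\zeta^o,\theta^o)$ be the outer arc. For a small number $\kappa$, prescribe
\[
\zeta=\zeta^c+\phi(p/p_0)(\zeta^o-\zeta^c)+\kappa\,\phi'(p/p_0)\,(0,1,1,0)
\]
and solve $\omega(\gamma')=0$ with $\theta(p_0)=\theta^c(p_0)$. Let $F(\kappa)=\theta(2p_0)-\theta^o(2p_0)$. Define $F_0$ in the same way, with both arcs replaced by $\gamma^0$. Then $F_0(0)=0$, and $\|F-F_0\|_{C^1}=O(\delta)$ on a fixed interval around $0$.

We compute $F_0'(0)$ by the standard variation formula for integral curves of a one-form (see, e.g., \cite{montgomery}). For the family that defines $F_0$, put $f=\omega(\partial_\kappa\gamma)$ at $\kappa=0$, so that $\partial_\kappa\gamma=\phi'(p/p_0)U+fZ$. Since $\omega(\partial_p\gamma)=0$ for all $\kappa$,
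\[
f'=d\omega(\partial_p\gamma,\partial_\kappa\gamma)
=d\omega(Y,Z)f+d\omega(Y,U)\,\phi'(p/p_0).
\]
Here $f(p_0)=0$, and by Step 2 the last term is nonpositive and not identically zero. Hence $f(2p_0)<0$. As $f(2p_0)=\omega(\partial_\theta)F_0'(0)$, we get $F_0'(0)<0$.

For small $\delta$, it follows that $F$ has a unique zero $\kappa$ in a fixed interval around $0$. This zero is $O(\delta)$, and it is smooth in $w$ by the implicit function theorem. With this $\kappa$, uniqueness for the scalar equation shows that the new arc agrees with the central arc near $p_0$ and with the outer arc near $2p_0$. The $\kappa$-term does not change $s=h-\hh$, so $s$ is a convex combination of two positive values. Also $h-h_0$ is $O(\delta)$ in $C^2$. The same argument, with $\phi(|p|/p_0)$ and $\phi'(|p|/p_0)$ and integration from $-p_0$ to $-2p_0$, joins the other outer arc; only the sign of $F_0'(0)$ changes. Together with the central arc on $[-p_0,p_0]$, these pieces form $\gamma_w$.
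\end{proof}

The three lemmas combine as follows.

\begin{theorem}\label{thm:hzd}
Let $\gamma_w$ be as in Lemma~\ref{lem:curves}. For forward motion ($v>0$), each manifold $\mc M_{\gamma_w}$ is hybrid invariant under any RES-CLF controller, and its HZD are
\begin{equation}\label{eq:hzd}
\dot p=v,\quad \dot v=\lambda^2p,\qquad (b,v)\mapsto(-a,v).
\end{equation}
Changing $w$ while $|p|<p_0$ changes none of $\by$, $p$ and $v$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:flow} gives the flow. By (b), (c) and Lemma~\ref{lem:impact}, the manifold meets $\mc S$ exactly at $p=b$, and the reset maps $(\gamma_w(b),v\gamma_w'(b))$ to $(\gamma_w(-a),v\gamma_w'(-a))$. The last claim follows from (a).
\end{proof}

Thus a planner may choose any posture in $\mc W_0$ at each mid-stance, and the robot responds exactly as the pendulum \eqref{eq:hzd} does.

\subsection{Reduced-Order Models}\label{sec:rom}

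In \cite{esteban}, a ROM is a closed-loop step-to-step map $\bQ_{\rm cl}$ together with a diffeomorphism $\bm\Xi$ onto the unactuated coordinates. We work directly with $\bQ=\bm\Xi\circ\bQ_{\rm cl}\circ\bm\Xi^{-1}$. A ROM is therefore any locally Lipschitz map $\bQ=(Q_1,Q_2)$ on an open subset of $\R^2$, which proposes the next pre-impact value of $(p,v)$. It need not come from a pendulum. Write $\mc E(\br)=r_2^2-\lambda^2r_1^2$ for $\br=(r_1,r_2)$; the flow of \eqref{eq:hzd} conserves $\mc E(p,v)$.

\begin{definition}\label{def:adm}
A state $\br$ is \emph{admissible} if $\br$ and $\bQ(\br)$ lie in the cone $\{0<\lambda r_1<r_2\}$, $r_2^2>\mc E(\bQ(\br))$, and
\begin{equation}\label{eq:w}
w(\br):=\Big(\lambda^{-1}\sqrt{r_2^2-\mc E(\bQ(\br))},\ r_1\Big)\in\mc W .
\end{equation}
The \emph{admissible region of attraction} $\mc A$ of a fixed point $\br^*$ is the set of $\br$ for which all $\bQ^k(\br)$, $k\ge0$, are admissible and $\bQ^k(\br)\to\br^*$.
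\end{definition}

Admissible states form an open set. The cone condition says that the COM passes forward over the stance foot. A fixed point $(p^*,v^*)$ is admissible exactly when $v^*>\lambda p^*$ and $(p^*,p^*)\in\mc W$.

The controller stores a ROM state $\br$, much as the case study in \cite{esteban} stores the post-impact state, and it regulates the outputs of $\gamma_{w(\br)}$. We set $\bz=(p,v,\br)$ and $\mc M=\{\by=\mathbf 0\}$. At the first passage through $p=0$ after each impact, the controller re-plans from the measured $v$:
\begin{equation}\label{eq:update}
\br^+=\Big(Q_1(\br),\ \sqrt{v^2+\lambda^2Q_1(\br)^2}\Big).
\end{equation}
The state then lies on $\Sigma=\{p=0,\ v=\sqrt{\mc E(\br)}\}$, which has coordinates $(\by,\br)$. A stride consists of a flow with guard function $s$, the impact, a flow with guard function $-p$, and the update \eqref{eq:update}. The coordinates and the feedback of Lemma~\ref{lem:flow} depend smoothly on $w$, and $w(\cdot)$ is locally Lipschitz, so this system has the form described in Sec.~\ref{sec:stab}. We can now state the main result.

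\begin{theorem}\label{thm:main}
Consider a symmetric planar biped with a nondegenerate standing pose. Let $\bQ$ be a ROM with an admissible fixed point $\br^*$ that is exponentially stable with rate $\alpha$. Let $\mc K\subset\mc A$ be compact and let $\bar\alpha\in(\alpha,1)$. Then the curves $\gamma_w$ can be chosen so that $\mc M$ is hybrid invariant, a family of RES-CLF controllers exists, and the following hold.
\begin{enumerate}
\item[(i)] $\bO=\bQ$ on a neighborhood of $\br^*$ and of all ROM trajectories that start in $\mc K$. On $\mc M$, the pre-impact values of $(p,v)$ are exactly $\bQ^k(\br_0)$ for $\br_0\in\mc K$, and $\br^*$ generates a periodic orbit $\mc O$ of the FOM.
\item[(ii)] For any family of RES-CLF controllers and each sufficiently small $\varepsilon$, there are $C,\rho>0$ such that, if $\br_0\in\mc K$ and $\|\by_0\|+\|\bn\|_\infty\le\rho$, then every stride is completed and
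\begin{multline*}
\|\by_k\|+\|\br_k-\br^*\|\\
\le C\bar\alpha^k\big(\|\by_0\|+\|\br_0-\br^*\|\big)+C\|\bn\|_\infty .
\end{multline*}
The orbit $\mc O$ is exponentially stable, and it is E-ISS with respect to $\bn$.
\item[(iii)] For $\bn=\mathbf 0$, the motions in (ii) are physically valid.
\end{enumerate}
\end{theorem}

The proof uses two results that do not depend on the biped. The first is a converse Lyapunov estimate of a standard type.

\begin{lemma}\label{lem:rom}
Let $\bQ$ be locally Lipschitz on an open set $\mc U$, and let $\br^*\in\mc U$ be exponentially stable with rate $\alpha$. Let $\mc A$ be the set of points whose iterates stay in $\mc U$ and tend to $\br^*$. For compact $\mc K\subset\mc A$ and $\bar\alpha\in(\alpha,1)$, there are $C_0,\rho_0>0$ and a compact neighborhood $\mc K'\subset\mc A$ of $\{\br^*\}\cup\bigcup_k\bQ^k(\mc K)$ with the following property. Every finite or infinite sequence $\br_{k+1}=\bQ(\br_k)+\be_k$ with $\br_0\in\mc K$ and $\|\be_k\|\le2\rho_0$ stays in $\mc K'$ and satisfies
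\[
\|\br_k-\br^*\|\le C_0\bar\alpha^k\|\br_0-\br^*\|+C_0\sum_{j<k}\bar\alpha^{k-1-j}\|\be_j\| .
\]
\end{lemma}

\begin{proof}
Each point of $\mc A$ has a neighborhood that some iterate of $\bQ$ maps into a ball on which the exponential bound holds. So $\mc A$ is open, and on each compact subset of $\mc A$ we have $\|\bQ^k(\br)-\br^*\|\le C\alpha^k\|\br-\br^*\|$ for some $C$. Define
\[
W(\br)=\sup_{k\ge0}\bar\alpha^{-k}\|\bQ^k(\br)-\br^*\| .
\]
On a compact set, the terms with $C(\alpha/\bar\alpha)^k\le1$ do not exceed the term $k=0$. So $W$ is there a maximum of finitely many Lipschitz functions. Also $W(\br^*)=0$, $W(\br)\ge\|\br-\br^*\|$, and $W\circ\bQ\le\bar\alpha W$.

Let $\mc K_0\subset\mc A$ be the union of $\mc K$ and a closed ball about $\br^*$. Choose $N\ge1$ such that $\bQ^N(\mc K_0)$ lies in the concentric ball of half the radius. Let $\mc K'\subset\mc A$ be a compact neighborhood of $\bigcup_{k\le N}\bQ^k(\mc K_0)$. By uniform continuity, if $\rho_0$ is small, a perturbed sequence that starts in $\mc K_0$ stays in $\mc K'$ for $N$ steps and is then back in $\mc K_0$. Hence it never leaves $\mc K'$. With $C_0$ a Lipschitz constant of $W$ on $\mc K'\cup\bQ(\mc K')$, we have $W(\br_{k+1})\le\bar\alpha W(\br_k)+C_0\|\be_k\|$. Iterating this inequality gives the claim.
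\end{proof}

The second result carries this estimate to the full-order system, by the high-gain argument of \cite{morris,ames14}.

\begin{proposition}\label{prop:transfer}
Consider any system as in Sec.~\ref{sec:stab}, with a family of RES-CLF controllers and with $\mc M$ hybrid invariant. Take the data of Lemma~\ref{lem:rom}, suppose that the strides from $\{\mathbf 0\}\times\mc K'$ are transversal, and put $\bd_j=\bO(\br_j)-\bQ(\br_j)$. For each sufficiently small $\varepsilon$, there are $C,\rho>0$ with the following property. If $\br_0\in\mc K$, $\|\by_0\|+\|\bn\|_\infty\le\rho$, and $\|\bd_j\|\le\rho_0$ for $j<k$, then $k$ strides are completed, $\br_k\in\mc K'$, and
\begin{multline*}
\|\by_k\|+\|\br_k-\br^*\|\le C\bar\alpha^k\big(\|\by_0\|+\|\br_0-\br^*\|\big)\\
+C\|\bn\|_\infty+\frac{C_0}{1-\bar\alpha}\max_{j<k}\|\bd_j\| .
\end{multline*}
\end{proposition}

\begin{proof}
We claim that for each small $\varepsilon$ there is $C_1$ such that, for $\br\in\mc K'$ and small $\|\by\|+\|\bn\|_\infty$, the stride from $(\by,\br)$ is completed and ends at a point $(\by^+,\br^+)$ with
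\begin{equation}\label{eq:stride}
\begin{aligned}
\|\by^+\|&\le\alpha\|\by\|+C_1\|\bn\|_\infty,\\
\|\br^+-\bO(\br)\|&\le C_1\big(\|\by\|+\|\bn\|_\infty\big).
\end{aligned}
\end{equation}
The nominal strides, those from $\{\mathbf 0\}\times\mc K'$, form a compact family independent of $\varepsilon$. For fixed $\varepsilon$, Gronwall's inequality shows that nearby flows are Lipschitz in the initial state and in $\bn$. By transversality, such a flow first meets its guard near the nominal final time, where $\dot s_j$ is negative and bounded away from zero. So the event times and $(\by^+,\br^+)$ are Lipschitz in $(\by,\bn)$, uniformly in $\br$. This proves the second inequality and reduces the first to the case $\bn=\mathbf 0$.

Let $(\by,\bz)\in\mc S_j$ be near a nominal event. Then $s_j(\mathbf 0,\bz)=O(\|\by\|)$. Following the zero dynamics from $(\mathbf 0,\bz)$, forward or backward, for a time $O(\|\by\|)$ gives a point of $\mc S_j\cap\mc M$ within $O(\|\by\|)$ of $(\by,\bz)$. The reset maps that point into $\mc M$. Hence each reset multiplies $\|\by\|$ by at most a constant independent of $\varepsilon$. Each flow lasts at least $t_0$, half the shortest nominal duration. By \eqref{eq:decay}, it multiplies $\|\by\|$ by $O(\varepsilon^{-1}e^{-c_3t_0/(2\varepsilon)})$. For small $\varepsilon$ the product of these factors is at most $\alpha$, which proves \eqref{eq:stride}.

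Now let $\rho$ be small and put $\be_j=\br_{j+1}-\bQ(\br_j)$. By induction on $j$, \eqref{eq:stride} and Lemma~\ref{lem:rom} give $\br_j\in\mc K'$ and
\begin{equation}\label{eq:y}
\|\by_j\|\le\alpha^j\|\by_0\|+C_1\|\bn\|_\infty/(1-\alpha)
\end{equation}
for $j\le k$, together with
\[
\|\be_j\|\le\|\bd_j\|+C_1\big(\|\by_j\|+\|\bn\|_\infty\big)\le2\rho_0
\]
for $j<k$. Insert these bounds in Lemma~\ref{lem:rom} and use $\sum_{j<k}\bar\alpha^{k-1-j}\alpha^j\le\bar\alpha^k/(\bar\alpha-\alpha)$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:main})]
Enlarge $\mc K$ so that it contains a ball about $\br^*$. Apply Lemma~\ref{lem:rom} with $\mc U$ the set of admissible states, and then Lemma~\ref{lem:curves} with $\mc W_0=w(\mc K'\cup\bQ(\mc K'))$. Lemma~\ref{lem:flow} provides RES-CLF controllers. By Theorem~\ref{thm:hzd}, both the impact and the update preserve $\mc M$.

(i) Start at $(\mathbf 0,\br)\in\Sigma$ with $\br\in\mc K'$, and write $w(\br)=(a,b)$. The motion obeys \eqref{eq:hzd} with $\mc E(p,v)=\mc E(\br)>0$ and $v>0$. It reaches $p=b=r_1$ with $v=r_2$, so the pre-impact state is $\br$. After the impact, \eqref{eq:w} gives
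\[
\mc E(p,v)=r_2^2-\lambda^2a^2=\mc E(\bQ(\br))>0 .
\]
The motion therefore reaches $p=0$ with $v=\sqrt{\mc E(\bQ(\br))}$, and \eqref{eq:update} returns $\br^+=\bQ(\br)$. Thus $\bO=\bQ$ on $\mc K'$.

(ii) These strides are transversal, by $v>0$ and Lemmas~\ref{lem:impact} and \ref{lem:curves}. Proposition~\ref{prop:transfer} applies with all $\bd_j=\mathbf 0$.

(iii) Along a nominal stride, write $h(p)$ for $h(\gamma_w(p))$. The ground force is
\[
m(\ddot p,\ g+\ddot h)=m\big(\lambda^2p,\ g+h''v^2+h'\lambda^2p\big).
\]
For $\br\in\mc K'$, the ranges of $p$ and $v$ are bounded independently of $\delta$, and $|p|/h_0$ is at most a constant smaller than $\mu$. By Lemma~\ref{lem:curves}(d), the force equals $mg(p/h_0,\,1+O(\delta))$. We fix $\delta$, before choosing $\varepsilon$, so that this lies in the open friction cone. The impulses are vertical and positive. Between impacts $s>0$, and just after each impact $\dot s>0$.

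These are strict inequalities on a compact family of strides. For fixed $\varepsilon$ and $\bn=\mathbf 0$, forces and impulses are continuous functions of the state. By \eqref{eq:y}, every stride in (ii) stays within $O(\rho)$ of a nominal one. So the inequalities persist when $\rho$ is small.
\end{proof}

\begin{remark}\label{rem:compare}
With one flow and one reset per stride, $\bn=\mathbf 0$, and $\mc K$ a small ball, Proposition~\ref{prop:transfer} gives the step-to-step estimate of \cite[Thm.~2]{esteban} for transversal impacts, without assuming $\bO(\br^*)=\br^*$. No positive bound on $\|\bd\|$ can give stability. For example, $Q(r)=r/2$ and $\Omega(r)=r/2+\rho\sin(r/\rho)$ differ by at most $\rho$ and share the fixed point $0$, yet $\Omega'(0)=3/2$. Theorem~\ref{thm:main} gives stability because it removes $\bd$ altogether.
\end{remark}

\section{Application to Bipedal Walking}\label{sec:biped}

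We now verify the hypotheses of Theorem~\ref{thm:main} for the pair of models simulated in \cite{esteban}.

\subsection{Five-Link Biped}

A \emph{standard five-link biped} has a torso and two identical legs, each made of a thigh and a shank, attached at a common hip. The COM of each leg link lies strictly between the two ends of that link, on its axis. Lengths, masses and rotational inertias are arbitrary positive numbers, and $\mc Q=\{h>0,\ \hh>0\}$. Modulo full turns, a standing pose is determined by the common knee angle and the common hip angle.

\begin{proposition}\label{prop:five}
For every standard five-link biped, almost every pair of knee and hip angles gives a nondegenerate standing pose.
\end{proposition}

\begin{proof}
When the legs move together, the robot is a chain of three links (shanks, thighs, torso) with masses $m_1,m_2,m_3$ and angles $\theta_1,\theta_2,\theta_3$ from the upward vertical. Let $l_1,l_2$ be the lengths of the first two links, and let $\bar l_j$ be the distance from the base of link $j$ to its COM. Then $(p,h)=\sum_jk_j(\sin\theta_j,\cos\theta_j)$, where
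\begin{gather*}
mk_1=m_1\bar l_1+(m_2+m_3)l_1,\\
mk_2=m_2\bar l_2+m_3l_2,\qquad mk_3=m_3\bar l_3\ge0 .
\end{gather*}
In particular,
\begin{equation}\label{eq:k}
k_1/l_1>(m_2+m_3)/m>k_2/l_2 .
\end{equation}
The inertia matrix of the chain has entries $M_{ij}\cos(\theta_i-\theta_j)$, with constants $M_{33}>0$ and $M_{j3}=ml_jk_3$ for $j=1,2$. Hence $L=\sum_jL_j\dot\theta_j$ with $L_j=\sum_iM_{ij}\cos(\theta_i-\theta_j)$.

A pair of knee and hip angles gives a standing pose, after a rigid rotation, unless it places the COM at the feet. The excluded subset of the torus is finite if $k_3>0$, and is empty or one circle of constant knee angle if $k_3=0$. So standing poses depend analytically on a point of a connected open set of full measure.

\emph{Regularity.} At a standing pose, split the velocities into those that are even and odd under $\sigma$. The forms $dp+d\tp$, $dh+d\hh$ and $\beta$ vanish on odd vectors, while $dp-d\tp$ and $dh-d\hh$ vanish on even vectors. The last two give the velocity of one foot relative to the other, so they are independent on odd vectors when $\sin(\theta_1-\theta_2)\ne0$. By \eqref{eq:L}, the first three are independent on even vectors when $dp$, $dh$ and $\sum_jL_jd\theta_j$ are, that is, when
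\begin{multline*}
R=L_3k_1k_2\sin(\theta_1-\theta_2)-L_2k_1k_3\sin(\theta_1-\theta_3)\\
+L_1k_2k_3\sin(\theta_2-\theta_3)
\end{multline*}
is nonzero. If $k_3=0$, then $R=M_{33}k_1k_2\sin(\theta_1-\theta_2)$. If $k_3>0$, put $\theta_1=\theta_2=\theta_3+\varphi$ to get
\[
R=k_3\sin\varphi\,\big(\text{const}+mk_3(k_2l_1-k_1l_2)\cos\varphi\big),
\]
where $k_2l_1\ne k_1l_2$ by \eqref{eq:k}. In both cases $R$ is a nonzero analytic function of the knee and hip angles. So almost every standing pose is regular.

\emph{Lift-off.} Consider the unpinned robot at a standing pose, with its kinetic energy metric. The number $\chi$ is the inner product of the differentials of the two foot heights. The isometry $\sigma$ exchanges these differentials. Therefore $\chi=N_e^2-N_o^2$, where $N_e$ and $N_o$ are the largest vertical velocities of a given foot over even and odd velocities of unit norm. An odd velocity leaves the hip and torso at rest and moves the legs oppositely. Reversing the motion of the other leg turns it into an even velocity with the same norm and the same velocity of the given foot. Thus $N_o\le N_e$, and $\chi\ge0$ at every standing pose. When all links are upright, $dh=0$ and $\chi=1/m$. By analyticity, $\chi>0$ almost everywhere.
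\end{proof}

\subsection{Hybrid Linear Inverted Pendulum}

The HLIP \cite{xiong} with height $h_0$, step time $T$, instantaneous double support, and step length controller $\pi$ is the ROM
\begin{equation}\label{eq:hlip}
\bQ(\br)=e^{\mathbf AT}\begin{bmatrix}r_1-\pi(\br)\\ r_2\end{bmatrix},\qquad
\mathbf A=\begin{bmatrix}0&1\\ \lambda^2&0\end{bmatrix}.
\end{equation}
Walking at the average speed $\bar v>0$ corresponds to $\pi(\br^*)=\bar vT$ and
\[
\br^*=\tfrac12\bar vT\,\big(1,\ \lambda\coth(\lambda T/2)\big).
\]
The system is controllable through the step length because $\sinh\lambda T\ne0$. So an affine $\pi$ can achieve any rate $\alpha\in(0,1)$.

\subsection{Exact HLIP Embedding onto the Five-Link Biped}

\begin{corollary}\label{cor:hlip}
For every standard five-link biped, almost every standing pose, and every $\mu>0$, there is $\bar w>0$ with the following property. If $0<\bar vT<2\bar w$, then Theorem~\ref{thm:main} applies to \eqref{eq:hlip} with any locally Lipschitz $\pi$ that makes $\br^*$ an exponentially stable fixed point. On $\mc M$, whenever $\pi(\br)>r_1$, the step has length $\pi(\br)$ and duration $T$, and $(p,v)$ follows the HLIP at every instant. In particular, with unbounded torques, every standard five-link biped has an exponentially stable and physically valid gait at every speed $\bar v>0$.
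\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:five}, and choose $\bar w$ with $(0,\bar w)^2\subset\mc W$. Since $\coth(\lambda T/2)>1$, the point $\br^*$ is admissible. The map $e^{\mathbf AT}$ conserves $\mc E$, so \eqref{eq:w} gives $a=|\pi(\br)-r_1|$. If $\pi(\br)>r_1$, as is the case near $\br^*$, then $a+b=\pi(\br)$ and the reset in \eqref{eq:hzd} is that of the HLIP. The flows agree as well, and $p$ increases strictly. So the next impact, at $p=Q_1(\br)$, occurs after time $T$. For the last claim, take $T<2\bar w/\bar v$.
\end{proof}

\subsection{Analysis}

Short steps are needed in Corollary~\ref{cor:hlip} only because nothing is assumed about the robot's parameters. For a given robot, the argument applies to any step length $\ell$ with $(\ell/2,\ell/2)\in\mc W$, which one integration of \eqref{eq:reach} decides.

Two features of the construction are forced. Suppose that a physically valid motion follows \eqref{eq:hzd} through an impact on $\mc S$. Then $\dot p$ is continuous, so the impulse is vertical. The impulse is nonzero because the foot lands with nonzero velocity. Hence $\dot h$ jumps, so the customary constraint of constant COM height cannot reproduce \eqref{eq:hzd}. Moreover, the trailing foot leaves with vertical velocity $\chi\Lambda_z$, so $\chi\ge0$ is necessary at the landing posture.

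Exactness has a cost. The clearance in Lemma~\ref{lem:curves} is of order $\delta$, and \eqref{eq:outer} changes the swing velocity over a distance of order $\delta$, which may require torques of order $1/\delta$. We have not estimated the largest usable $\delta$. The tolerance $\rho$ in Theorem~\ref{thm:main} depends on both $\delta$ and $\varepsilon$.

\section{Conclusion}

For symmetric planar bipeds with a nondegenerate standing pose and unbounded torques, we showed that a stable ROM with forward, reachable steps is exactly the Poincar\'e map of an HZD. Exponential stability of the ROM, with compact parts of its admissible region of attraction, then passes to the full-order robot with no assumption that the legs are light. Exact embeddings under prescribed clearance and torque limits, and for three-dimensional walking, are left for future work.

\end{document}
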